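\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par}

\begin{document}

\title{An Energy Proof of Local Exponential Stability for One-Step Distributed MPC in Coordinated Path-Following}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Poghosyan, Manucharyan, Aramyan, Hovakimyan and Bakaryan for distributed model predictive control (MPC) in coordinated path-following. As in their work, the prediction horizon is $K=1$, the communication graph is fixed, undirected and connected, and the path-following corrections decay exponentially. We multiply each vehicle's optimality condition by its displacement and sum over the network. This produces an energy that, in the absence of corrections, never increases and contracts over any two steps. Exponential convergence of the unconstrained scheme follows from one geometric series. It carries over to the constrained scheme when the nominal motion lies strictly within the vehicle limits and the initial deviations and corrections are small. The proof needs neither the feedback gains nor any eigenvalue, and it holds for every time step $h>0$, whereas the original theorem assumes that $h$ is small.
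\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{eams} of unmanned aerial vehicles (UAVs) often have to keep a common schedule while each vehicle communicates only with its neighbors and respects its own limits on speed and acceleration. The time-critical cooperative path-following framework \cite{kaminer} turns this task into a consensus problem for one scalar per vehicle, its virtual time.

Aramyan et al.~\cite{game} posed the consensus problem as a game and proposed a distributed MPC (DMPC) algorithm for it. Poghosyan et al.~\cite{source} then proved local exponential stability for horizon $K=1$, a fixed connected undirected graph, exponentially decaying path-following corrections and a small time step. Their proof, the only one of this theorem that we know, is modal. It computes the feedback gains, diagonalizes the normalized Laplacian, and locates the eigenvalues of a family of $2\times2$ matrices, treating real and complex roots separately. The nonzero modes are estimated by Gelfand's formula and the zero mode by the Cayley--Hamilton theorem. A further lemma and an invariance argument take care of the constraints.

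Without constraints and corrections, the closed loop is a sampled-data consensus law for damped double integrators. Cao and Ren~\cite{caoren} characterized the convergence of such laws using the Laplacian spectrum and a bilinear transformation; see also Qin et al.~\cite{qin}. A root test of that kind can shorten the eigenvalue step of \cite{source} and remove its restriction on the time step, but it retains the gains, the spectral information and the exceptional zero mode. For different MPC consensus schemes, Ferrari-Trecate et al.~\cite{ferrari} argue from the geometry of optimal paths.

Here we dispense with the modal analysis altogether. The optimality conditions, left unsolved, give an exact energy balance whose dissipation is a sum of squares (Lemma~\ref{lem:energy}). Its coefficients are positive because the cost weights are, so there is no stability condition to verify. A single estimate then bounds the synchronization errors, the rates and the inputs together (Theorem~\ref{thm:free}). Since it includes the inputs, it also shows that the constraints are inactive for small data. This gives Theorem~\ref{thm:main}, which is the main theorem \cite[Theorem~2]{source} with the restriction on the time step removed. Remark~\ref{rem:rate}, which the proofs do not use, checks that every convergence rate obtained in \cite{source} is retained.

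The ingredients are classical. Multiplying a difference equation by an increment is the discrete energy method \cite{richtmyer}. Energy functions and LaSalle's invariance principle are standard for continuous-time double-integrator consensus \cite{ren}, and our two-step argument is a finite form of that principle. The identity we use on each edge is the one behind the Householder--John criterion for the Jacobi iteration \cite[Theorem~4.12]{fawzi}. Lyapunov functions that decrease only over several steps have also been used in DMPC \cite{noroozi}. The plan of treating the unconstrained problem first is taken from \cite{source}. Our contribution is the energy balance for this scheme and the short proof that it yields.

\section{Preliminaries}

Each of $N\ge2$ UAVs has a planned trajectory $p_{d,i}$. At clock time $t$, UAV $i$ tracks the point $p_{d,i}(\gamma_i(t))$, where $\gamma_i$ is its \emph{virtual time}. We work with the deviation $\delta_i(t)=\gamma_i(t)-t$. The limits of the vehicle are expressed as
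\[
\dot\delta_{i,\min}\le\dot\delta_i\le\dot\delta_{i,\max},
\qquad
|\ddot\delta_i|\le\ddot\gamma_{i,\max}.
\]
Time coordination means that the vehicles agree on their progress and return to the planned pace:
\[
\delta_i-\delta_j\to0,\qquad \dot\delta_i\to0,\qquad i,j=1,\dots,N.
\]

\section{Main Approach}

We recall the scheme of \cite{source} for $K=1$. Fix a time step $h>0$ and weights $w_1,w_2,w_3>0$. Let $\mathcal N_i$ be the set of neighbors of UAV $i$, and let $n_i=|\mathcal N_i|$.

At step $k$, UAV $i$ has a current state $(\delta^k_{i,0},\dot\delta^k_{i,0})$, an input $u^k_{i,0}$ and a predicted state $(\delta^k_{i,1},\dot\delta^k_{i,1})$. We abbreviate
\[
x_i^k:=\delta^k_{i,1},\qquad v_i^k:=\dot\delta^k_{i,1},\qquad u_i^k:=u^k_{i,0},
\]
and omit the subscript $i$ for the corresponding vectors in $\mathbb R^N$. The initial predictions $x^0,v^0$, denoted $\boldsymbol\Delta^0,\dot{\boldsymbol\Delta}^0$ in \cite{source}, are given. Their size is
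\[
\varepsilon_0:=\max\{\|x^0\|_\infty,\|v^0\|_\infty\}.
\]
For $k\ge1$, the current state is the previous prediction, shifted by a path-following correction $\alpha_i^k$:
\begin{equation}\label{eq:shift}
\delta^k_{i,0}=x_i^{k-1}-\alpha_i^k,\qquad \dot\delta^k_{i,0}=v_i^{k-1}.
\end{equation}
The new prediction is
\begin{equation}\label{eq:dyn}
\begin{aligned}
x_i^k&=x_i^{k-1}-\alpha_i^k+hv_i^{k-1}+\tfrac{h^2}{2}u_i^k,\\
v_i^k&=v_i^{k-1}+hu_i^k.
\end{aligned}
\end{equation}
After dropping the terms of the cost that do not depend on the input, the local problem reads as follows.

\begin{problem}\label{prob}
At step $k\ge1$, UAV $i$ chooses $u_i^k$ to minimize
\begin{equation}\label{eq:cost}
\frac{w_1}{n_i}\sum_{j\in\mathcal N_i}(x_i^k-x_j^{k-1})^2+w_2(v_i^k)^2+w_3(u_i^k)^2
\end{equation}
subject to \eqref{eq:shift}, \eqref{eq:dyn} and
\begin{equation}\label{eq:con}
\begin{gathered}
\dot\delta_{i,\min}\le\dot\delta^k_{i,\tau}\le\dot\delta_{i,\max},\quad \tau=0,1,\\
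|u^k_{i,0}|\le\ddot\gamma_{i,\max}.
\end{gathered}
\end{equation}
\end{problem}

The \emph{unconstrained scheme} is obtained by omitting \eqref{eq:con}.

\section{Convergence Proof}

We prove one estimate for the unconstrained scheme and then use it to verify \eqref{eq:con}. The two assumptions below are those of \cite{source}.

\begin{assumption}\label{ass:graph}
The communication graph is undirected, connected and independent of $k$. Its edge set is denoted by $\mathcal E$.
\end{assumption}

\begin{assumption}\label{ass:track}
There are $d,\nu>0$ such that $\|\alpha^k\|_\infty\le de^{-\nu kh}$ for all $k$.
\end{assumption}

\subsection{Unconstrained Case}

The cost \eqref{eq:cost} is a strictly convex quadratic in $u_i^k$. Its unique minimizer is therefore characterized by
\begin{equation}\label{eq:opt}
w_1h^2\sum_{j\in\mathcal N_i}(x_i^k-x_j^{k-1})+2n_i\bigl(w_2hv_i^k+w_3u_i^k\bigr)=0.
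\end{equation}
Only differences of the $x_i$ matter, so we take as state
\[
z=(x_2-x_1,\dots,x_N-x_1,v_1,\dots,v_N)\in\mathbb R^{2N-1}.
\]
By \eqref{eq:dyn}, condition \eqref{eq:opt} is a linear equation in which $u_i^k$ has a positive coefficient and the other terms are linear in $(z^{k-1},\alpha^k)$. Thus $u^k$ and $z^k$ are linear functions of $(z^{k-1},\alpha^k)$, with coefficients independent of $k$. We write
\begin{equation}\label{eq:lin}
z^k=Tz^{k-1}+B\alpha^k.
\end{equation}
The entries of $T$ and $B$ will not be needed. Define the energy
\[
\|z\|^2:=w_1h^2\!\sum_{\{i,j\}\in\mathcal E}\!(x_i-x_j)^2+(w_2h^2+2w_3)\sum_i n_iv_i^2 .
\]
This quadratic form in $z$ is positive definite because the graph is connected. Hence $\|\cdot\|$ is a norm, and we use the same symbol for the induced operator norm.

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{ass:graph}, for every $h>0$,
\[
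\|T\|\le1\qquad\text{and}\qquad\|T^2\|<1.
\]
\end{lemma}

\begin{pf}
Run the unconstrained scheme from any $z^0$ with $\alpha\equiv0$, so that $z^k=T^kz^0$. By \eqref{eq:dyn}, the displacement at step $k$ is
\[
m_i:=x_i^k-x_i^{k-1}=\tfrac h2(v_i^k+v_i^{k-1}),
\]
and $hu_i^k=v_i^k-v_i^{k-1}$. Expanding the squares gives
\begin{align*}
&2m_i(x_i^k-x_j^{k-1})+2m_j(x_j^k-x_i^{k-1})\\
&\quad=(x_i^k-x_j^k)^2-(x_i^{k-1}-x_j^{k-1})^2+(m_i+m_j)^2,\\[2pt]
&4hm_iv_i^k=h^2(v_i^k)^2-h^2(v_i^{k-1})^2+4m_i^2,\\[2pt]
&4m_iu_i^k=2(v_i^k)^2-2(v_i^{k-1})^2.
\end{align*}
Multiply \eqref{eq:opt} by $2m_i$, sum over $i$, and pair the two terms that belong to each edge. The three identities turn the result into
\begin{equation}\label{eq:balance}
\begin{split}
\|z^{k-1}\|^2-\|z^k\|^2
={}&w_1h^2\sum_{\{i,j\}\in\mathcal E}(m_i+m_j)^2\\
&+4w_2\sum_i n_im_i^2 .
\end{split}
\end{equation}
Hence $\|T\|\le1$.

Suppose that $\|T^2z^0\|=\|z^0\|$. By \eqref{eq:balance}, all displacements vanish at steps $k=1,2$. At these steps $x^k=x^0$, $v^k=-v^{k-1}$ and $u^k=2v^k/h$, so \eqref{eq:opt} becomes
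\[
w_1h^2\sum_{j\in\mathcal N_i}(x_i^0-x_j^0)=-2n_i\Bigl(w_2h+\frac{2w_3}{h}\Bigr)v_i^k .
\]
From $k=1$ to $k=2$ the left side stays the same and the right side changes sign, so both are zero. Therefore $v^0=-v^1=0$ and
\[
\sum_{\{i,j\}\in\mathcal E}(x_i^0-x_j^0)^2=\sum_i x_i^0\sum_{j\in\mathcal N_i}(x_i^0-x_j^0)=0,
\]
that is, $z^0=0$. Thus $\|T^2z\|<1$ on the unit sphere. The sphere is compact, so $\|T^2\|<1$.
\end{pf}

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{ass:graph}--\ref{ass:track} hold and let $h>0$. There exist $r_h\in(0,1)$ and $M^h>0$, depending only on $h$, $\nu$, the weights and the graph, such that the unconstrained scheme satisfies
\begin{equation}\label{eq:est}
\begin{split}
\max\bigl\{|\delta^k_{i,0}-\delta^k_{j,0}|,\,|\dot\delta^k_{i,0}|,\,&|\dot\delta^k_{i,1}|,\,|u^k_{i,0}|\bigr\}\\
&\le M^h(\varepsilon_0+d)\,r_h^k
\end{split}
\end{equation}
for all $i,j=1,\dots,N$ and all $k\ge1$.
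\end{theorem}

\begin{pf}
Choose $\sigma\in(0,1)$ with $\|T^2\|\le\sigma^2$. By Lemma~\ref{lem:energy}, with $C=1/\sigma$,
\begin{equation}\label{eq:power}
\|T^k\|\le C\sigma^k,\qquad k\ge0.
\end{equation}
Take $r_h$ with $\max\{\sigma,e^{-\nu h}\}<r_h<1$, so that $\|\alpha^k\|_\infty\le dr_h^k$. Take $c$ such that $\|z^0\|\le c\varepsilon_0$ and $\|B\alpha\|\le c\|\alpha\|_\infty$ for all $x^0,v^0,\alpha\in\mathbb R^N$. Iterating \eqref{eq:lin} gives, for $k\ge0$,
\[
\|z^k\|\le Cc\Bigl(\varepsilon_0\sigma^k+d\sum_{s=1}^k\sigma^{k-s}r_h^s\Bigr)
\le\frac{Cc\,(\varepsilon_0+d)}{1-\sigma/r_h}\,r_h^k .
\]
Each quantity inside the absolute values in \eqref{eq:est} is one of finitely many fixed linear functions of $(z^{k-1},\alpha^k)$, by \eqref{eq:shift} and the discussion before \eqref{eq:lin}. The bounds on $z^{k-1}$ and $\alpha^k$ therefore give \eqref{eq:est}.
\end{pf}

\smallskip
In particular, the estimates of \cite[Theorem~1]{source} hold with $M_0^h=\dot M_0^h=M^h(\varepsilon_0+d)$.

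\subsection{Original Problem}

For the constrained problem, the nominal motion must lie strictly within the vehicle limits:
\begin{equation}\label{eq:margin}
\mu:=\min_i\min\{-\dot\delta_{i,\min},\,\dot\delta_{i,\max},\,\ddot\gamma_{i,\max}\}>0 .
\end{equation}
This condition is implicit in \cite{source}, where the proof of Theorem~2 uses the positivity of these three numbers. It is also necessary for the unconstrained solution to be feasible for all small data. To see this, take $v^0=0$ and $\alpha\equiv0$, and start UAV $i$ slightly ahead of or behind all the others. By \eqref{eq:opt}, $u_i^1$ and $v_i^1$ are negative in the first case and positive in the second.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:graph}--\ref{ass:track} and \eqref{eq:margin} hold, and let $h>0$. Set $\nu_h=d_h=\mu/(2M^h)$. If
\[
\varepsilon_0<\nu_h\qquad\text{and}\qquad 0<d<d_h,
\]
then Problem~\ref{prob} is feasible at every step, and its unique solution is that of the unconstrained scheme. In particular, \eqref{eq:con} and \eqref{eq:est} hold for all $i,j=1,\dots,N$ and all $k\ge1$.
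\end{theorem}

\begin{pf}
Run the unconstrained scheme with the same initial data and corrections. The right side of \eqref{eq:est} is less than $\mu$, so this run satisfies \eqref{eq:con} at every step. A unique unconstrained minimizer that is feasible is also the unique constrained minimizer. By induction on $k$, the two schemes coincide.
\end{pf}

\begin{remark}[Explicit rate]\label{rem:rate}
Lemma~\ref{lem:energy} was used only to obtain \eqref{eq:power}. It also shows that the spectral radius $\rho(T)$ is less than $1$. By Gelfand's formula $\|T^k\|^{1/k}\to\rho(T)$ \cite{horn}, the bound \eqref{eq:power} holds, with some $C$, for every $\sigma\in(\rho(T),1)$. Both theorems therefore hold, with a corresponding $M^h$, for every $r_h$ such that
\begin{equation}\label{eq:rate}
\max\{\rho(T),e^{-\nu h}\}<r_h<1 .
\end{equation}
To compare this with \cite{source}, let $L$ be the graph Laplacian and $D=\operatorname{diag}(n_i)$. For $\alpha\equiv0$, solving \eqref{eq:opt} gives $u^k=-aD^{-1}Lx^{k-1}-bv^{k-1}$, where
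\[
(a,b)=\frac{(w_1h^2/2,\ w_2h+w_1h^3/2)}{w_3+w_2h^2+w_1h^4/4}.
\]
The matrix $D^{-1}L$ is similar to the symmetric matrix $D^{-1/2}LD^{-1/2}$. It therefore has a real eigenbasis $\phi_1=\mathbf 1,\phi_2,\dots,\phi_N$, with eigenvalues $\lambda_1=0,\lambda_2,\dots,\lambda_N$. On the span of $(\phi_i,0)$ and $(0,\phi_i)$, the update of $(x,v)$ has the matrix
\[
Q_i=\begin{bmatrix}1-h^2a\lambda_i/2&h-h^2b/2\\-ha\lambda_i&1-hb\end{bmatrix}.
\]
Passing from $(x,v)$ to $z$ factors out exactly the direction $(\mathbf 1,0)$, so
\[
\rho(T)=\max\{|1-hb|,\rho(Q_2),\dots,\rho(Q_N)\}.
\]
For small $h$ we have $1-hb>0$, and \eqref{eq:rate} is exactly the range of rates in the proof of \cite[Theorem~1]{source}.
\end{remark}

\section{Conclusion and Future Work}

For horizon $K=1$ and a fixed connected undirected graph, the stability theorem of \cite{source} follows from the energy balance \eqref{eq:balance}, for every time step. Without corrections, energy is lost whenever some deviation changes, and all deviations can stay unchanged for two steps only if the team is already coordinated.

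As in \cite{source}, the constrained result is local: it covers data small enough that the limits are never reached. We have not treated active constraints, longer horizons or switching graphs, and it would be useful to know whether they admit a similar balance.

\end{document}
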